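\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[round]{natbib}

\newcommand{\E}{\mathrm{E}}
\renewcommand{\epsilon}{\varepsilon}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}

\begin{document}

\title{A Short Proof of the Tail Dependence Formula\\ for Factor Models}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $X=\beta Y+\epsilon$, with $\beta>0$ and a noise $\epsilon$ independent of
the factor $Y$. Suppose that the rescaled density of the exceedances of $Y$ has
a finite pointwise limit $f$ on $[1,\infty)$, that the tail of $Y$ obeys a power
bound, and that the ratio of the high quantiles of $X$ and $Y$ has a finite
limit $l$. A theorem of Malevergne and Sornette states that the coefficient of
upper tail dependence of $(X,Y)$ is then the integral of $f$ from
$\max\{1,l/\beta\}$ to infinity. We give a self-contained proof in two
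paragraphs. Once the noise is fixed, the joint exceedance is a single exceedance
of the factor, so that no majorant or truncation is needed and bounded
convergence suffices. The proof also shows that $f$ is always a Pareto density.
Provided $l$ exists, the same idea treats regularly varying factors, and rapidly
varying factors with $l>\beta$, without assuming a density. An example shows
that the restriction $l>\beta$ cannot be dropped.
\end{abstract}

\section*{Introduction}

Tail dependence measures how likely one variable is to be extreme when another
one is. For a risk manager, it indicates how much of the benefit of
diversification survives a very large move of the market. Such moves are too
rare for this probability to be read off the data, which makes it valuable to
compute it from a model with a few estimable parameters.

\citet{MS02} did so for the linear factor model (see also \citealp{MS04}).
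Under four hypotheses, recalled in appendix~\ref{app:A}, they expressed the tail
dependence between an asset and its factor through the limiting density of the
factor's exceedances and the limiting ratio of the two quantile functions. Their
proof conditions on the factor. It consists of an integral representation, a
pointwise limit for the integrand, and the construction of an integrable
majorant.

Several related results have appeared since. The closest is due to
\citet{vOZ19}, who work with a regularly varying factor and a model that is
linear only in the tail, and who use the relation between tail dependence and
quantile ratio to estimate $\beta$. For two variables driven by one latent
factor, the coefficient has been computed by \citet{OP17} for power-law tails,
by \citet{KHG18} for Gaussian noise, and by \citet{EOW19} for many
combinations of tails.

Here we prove the theorem of Malevergne and Sornette, under its original
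hypotheses, by conditioning on the noise. The conditional probability of
interest becomes the mean of a variable that lies in $[0,1]$ and converges to a
constant. Both ingredients of the proof are classical. The first is the
integration of the hazard rate behind the criterion of \citet{vM36} (see
\citealp[section 3.3]{EKM97}). The second is the averaging of a ratio of tails
over an independent variable, familiar from the lemma of \citet{B65}. What we
contribute is the observation that, in this problem, the two together are
already a complete proof.

Section~\ref{sec:def} fixes the definitions. Section~\ref{sec:res} presents the
result, the identity on which it rests, and the consequences for rapidly and
regularly varying factors. Section~\ref{sec:comp} compares the argument with
other proofs, and section~\ref{sec:concl} concludes. The theorem is stated and
proved in appendix~\ref{app:A}, which can be read on its own. The corollaries
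are proved in appendix~\ref{app:B}.

\section{Measure of extreme dependence and classes of tails}
\label{sec:def}

\subsection{How is extreme dependence quantified?}

For a real random variable $Z$, we write $F_Z$ for its distribution function,
$\bar F_Z=1-F_Z$ for its tail, and $F_Z^{-1}(u)=\inf\{z:F_Z(z)\ge u\}$ for its
quantile function. The coefficient of upper tail dependence of $(X,Y)$ is
\begin{equation}
\lambda=\lim_{u\to1^-}\Pr\{X>F_X^{-1}(u)\mid Y>F_Y^{-1}(u)\},
\end{equation}
when the limit exists. We consider upper tails only. For continuous
distributions, the lower coefficient is the upper coefficient of $(-X,-Y)$.

\subsection{Regular and rapid variation}

Suppose that $\bar F_Y(t)>0$ for all $t$. The variable $Y$ is \emph{regularly
varying} with tail index $\alpha\ge0$ if $\bar F_Y(tx)/\bar F_Y(t)\to
x^{-\alpha}$ as $t\to\infty$, for every $x>0$. It is \emph{rapidly varying} if
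this ratio tends to $0$ for every $x>1$. These notions serve only for the
corollaries, and no result of their theory is used.

\section{Tail dependence of factor models}
\label{sec:res}

\subsection{General result}

Let $X=\beta Y+\epsilon$, where $\beta>0$, the noise $\epsilon$ is independent
of $Y$, and $Y$ has a density $P_Y$. Assume the hypotheses H0--H3 of
appendix~\ref{app:A}. They provide the finite limits
\[
f(x)=\lim_{t\to\infty}\frac{t\,P_Y(tx)}{\bar F_Y(t)}\quad(x\ge1),
\qquad
l=\lim_{u\to1}\frac{F_X^{-1}(u)}{F_Y^{-1}(u)},
\]
and a power bound on $\bar F_Y(tx)/\bar F_Y(t)$. Theorem~\ref{th} states that
\begin{equation}
\label{eq:main}
\lambda=\int_m^\infty f(x)\,dx=m^{-\alpha},
\qquad\text{where } m=\max\{1,l/\beta\},\quad \alpha=f(1).
\end{equation}
The first equality is the formula of Malevergne and Sornette, and the second is
obtained on the way.

The idea is that $X>s$ and $Y>t$ are both lower bounds on $Y$, so that only the
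larger of the two matters:
\begin{equation}
\label{eq:events}
\{X>s,\ Y>t\}=\Big\{Y>\max\Big\{t,\frac{s-\epsilon}{\beta}\Big\}\Big\}.
\end{equation}
When $s$ and $t$ are quantiles of the same high level, the threshold on the
right is close to $mt$, whatever value the noise has taken. It remains to know
the probability that $Y$ exceeds this threshold once it exceeds $t$. The
existence of the single limit $f(1)$ answers that question.

\subsection{Rapidly varying factors}

If $Y$ is rapidly varying and $l$ exists with $l>\beta$, then
\eqref{eq:events} gives $\lambda=0$ (corollary~\ref{c:rapid}).

\citet[corollary 1]{MS02} state this conclusion with no condition on $l$, but
some condition is needed. A Laplace factor with standard Gaussian noise and
$\beta=1$ has $l=1$ and $\lambda\approx0.617$ (appendix~\ref{app:ex}). That
exponential factors can generate tail dependence is known: see
\citet[proposition 1]{KHG18}, where two variables share the factor.

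In this example $f(1)=\infty$, so theorem~\ref{th} is not contradicted. The
example also shows that the limit $f$ must be understood as finite, since
\eqref{eq:main} is false otherwise. The original proof uses finiteness too, when
it bounds $yP_Y(y)/\bar F_Y(y)$.

\subsection{Regularly varying factors}

If $Y$ is regularly varying with tail index $\alpha$ and $l$ exists, then
$\lambda=m^{-\alpha}$ (corollary~\ref{c:reg}). This is corollary 2 of
\citet{MS02}, and it is the relation exploited by \citet{vOZ19}. Because
\eqref{eq:events} involves no density, it is obtained here without passing
through the limit $f$, which need not exist for a regularly varying factor.

\section{Comparison with other proofs}
\label{sec:comp}

\subsection{Conditioning on the factor}

The proof of \citet{MS02} has three stages. A first lemma writes the conditional
probability as an integral over $[1,\infty)$ of a rescaled density times a tail
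of the noise. A second lemma finds the limit of this product on either side of
$l/\beta$. An integrable majorant is then built from H2 and from the maximum of
$yP_Y(y)/\bar F_Y(y)$, so that dominated convergence applies.

In appendix~\ref{app:A}, the first stage is replaced by \eqref{eq:events}. The
second involves no distinction of cases, and the distribution function of the
noise never appears. The third disappears, since the integrand is a probability
and it is integrated against a probability measure. The only remaining role of
H2 is to exclude $\alpha=0$.

\subsection{Arguments based on regular variation}

One may also start from regular variation. To reach theorem~\ref{th} in this
way, one must first derive regular variation from H1 and identify $f$, which is
the work of the first paragraph of our proof. The noise must then be removed,
and there are two standard means of doing so.

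The first is truncation. For every $K>0$,
\begin{align*}
\Pr\{X>s,\,Y>t\}&\ge\Pr\{|\epsilon|\le K\}\,
 \bar F_Y\big(\max\{t,(s+K)/\beta\}\big),\\
\Pr\{X>s,\,Y>t\}&\le\bar F_Y\big(\max\{t,(s-K)/\beta\}\big)
 +\Pr\{|\epsilon|>K\}\,\bar F_Y(t).
\end{align*}
One finds the limit of each bound and then lets $K\to\infty$.\footnote{As we
recall it, the proof of \citet{vOZ19} is a two-sided enclosure of this kind,
carried out in their own model. The comparison made here is with the streamlined
version displayed above.} The second is weak convergence. One shows that,
given $Y>t$, the law of $Y/t$ tends to a Pareto law and $\epsilon/t$ tends to
$0$ in probability. One then applies Slutsky's lemma and checks that the limit
law has no atom at $l/\beta$.

Both arguments express the same fact as ours, namely that the noise is
negligible on the scale $t$. The exact identity \eqref{eq:events} gives this
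fact without an auxiliary parameter, a pair of bounds, a second passage to the
limit or any theory of weak convergence.

\section{Concluding remarks}
\label{sec:concl}

Under the hypotheses of Malevergne and Sornette, their formula follows from two
observations.
\begin{itemize}
\item[-] The limit $f(1)$ determines the whole function $f$. Above a high
threshold, the factor has a Pareto tail with exponent $f(1)+o(1)$, uniformly.
\item[-] For a fixed value of the noise, the joint exceedance is an exceedance
of the factor alone, and its conditional probability is at most one.
\end{itemize}
The second observation holds for any factor. It therefore remains available
outside the scope of the theorem, as the corollaries and the example illustrate.

\appendix

\section{Proof of the theorem}
\label{app:A}

\subsection{Statement}

Let $X=\beta Y+\epsilon$, where $\beta>0$ is a constant, $Y$ and $\epsilon$ are
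independent real random variables, and $Y$ has a density $P_Y$.

\begin{theorem}[Malevergne and Sornette]
\label{th}
Suppose that the following hold.
\begin{itemize}
\item[H0:] $Y$ and $\epsilon$ have infinite support. (All that is used is that
$\bar F_Y(t)>0$ for every $t$, which H1 presupposes.)
\item[H1:] For each $x\ge1$, the ratio $t\,P_Y(tx)/\bar F_Y(t)$ has a finite
limit $f(x)$ as $t\to\infty$.
\item[H2:] For some $t_0,\delta,A>0$, one has $\bar F_Y(tx)/\bar F_Y(t)\le
Ax^{-\delta}$ whenever $t\ge t_0$ and $x\ge1$.
\item[H3:] $F_X^{-1}(u)/F_Y^{-1}(u)$ has a limit $l\in[0,\infty)$ as $u\to1$.
\end{itemize}
Put $m=\max\{1,l/\beta\}$ and $\alpha=f(1)$. Then the coefficient of upper tail
dependence exists, and
\[
\lambda=\lim_{u\to1}\Pr\{X>F_X^{-1}(u)\mid Y>F_Y^{-1}(u)\}
=\int_m^\infty f(x)\,dx=m^{-\alpha}.
\]
\end{theorem}

\subsection{Proof}

Let $h(y)=yP_Y(y)/\bar F_Y(y)$, which tends to $\alpha$ by H1 at $x=1$. The
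function $\ln\bar F_Y$ is locally absolutely continuous with derivative
$-h(y)/y$. Hence, for $t>0$ and $x\ge1$,
\begin{equation}
\label{eq:pareto}
\frac{\bar F_Y(tx)}{\bar F_Y(t)}
=\exp\Big(-\int_t^{tx}h(y)\,\frac{dy}{y}\Big)=x^{-\alpha+o(1)}
\qquad(t\to\infty),
\end{equation}
where the $o(1)$ is at most $\sup_{y\ge t}|h(y)-\alpha|$ in absolute value,
whatever $x$ is. Multiplying \eqref{eq:pareto} by $h(tx)/x$ and letting
$t\to\infty$ gives $f(x)=\alpha x^{-\alpha-1}$. By \eqref{eq:pareto} and H2,
$x^{-\alpha}\le Ax^{-\delta}$ for all $x\ge1$, so $\alpha>0$. Therefore
$\int_m^\infty f(x)\,dx=m^{-\alpha}$.

Now put $s=F_X^{-1}(u)$ and $t=F_Y^{-1}(u)$. By H0, $t\to\infty$ as $u\to1$, and
we may take $t>0$. The event $\{X>s,\ Y>t\}$ is $\{Y>tM_u\}$, where
$M_u=\max\{1,(s-\epsilon)/(\beta t)\}$ is independent of $Y$. Thus
\begin{equation}
\label{eq:key}
\Pr\{X>s\mid Y>t\}=\E\left[\frac{\bar F_Y(tM_u)}{\bar F_Y(t)}\right].
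\end{equation}
By H3, $M_u\to m$ for every value of $\epsilon$. The ratio in brackets lies in
$[0,1]$ and, by \eqref{eq:pareto}, equals $M_u^{-\alpha+o(1)}$, which tends to
$m^{-\alpha}$. Bounded convergence gives $\lambda=m^{-\alpha}$.
\hfill$\square$

\section{Proofs of the corollaries}
\label{app:B}

In this appendix, $X=\beta Y+\epsilon$ with $\beta>0$ and $\epsilon$ independent
of $Y$, and $\bar F_Y(t)>0$ for all $t$. No density is assumed. The identity
\eqref{eq:key} still holds, and so does the limit $M_u\to m$ under H3. Write
$R_u=\bar F_Y(tM_u)/\bar F_Y(t)\in[0,1]$. By bounded convergence, it is enough
to find the limit of $R_u$ for each value of $\epsilon$.

\subsection{First corollary}

\begin{corollary}
\label{c:rapid}
If $Y$ is rapidly varying and H3 holds with $l>\beta$, then $\lambda=0$.
\end{corollary}

\noindent Proof: Fix $a$ with $1<a<m$. For $u$ close to $1$ we have $M_u>a$, so
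that $R_u\le\bar F_Y(ta)/\bar F_Y(t)\to0$. \hfill$\square$

\subsection{Second corollary}

\begin{corollary}
\label{c:reg}
If $Y$ is regularly varying with tail index $\alpha$ and H3 holds, then
$\lambda=[\max\{1,l/\beta\}]^{-\alpha}$.
\end{corollary}

\noindent Proof: Fix $0<a<m<b$. For $u$ close to $1$, monotonicity places $R_u$
between $\bar F_Y(tb)/\bar F_Y(t)$ and $\bar F_Y(ta)/\bar F_Y(t)$, which tend to
$b^{-\alpha}$ and $a^{-\alpha}$. Letting $a$ and $b$ tend to $m$ gives $R_u\to
m^{-\alpha}$. \hfill$\square$

\subsection{An example with $l=\beta$}
\label{app:ex}

Take $\beta=1$, $P_Y(y)=e^{-|y|}/2$, and $\epsilon$ standard Gaussian, with
distribution function $\Phi$. The function $2e^y\bar F_Y(y)$ equals $1$ for
$y\ge0$ and $1-(1-e^y)^2\le1$ for $y<0$. By dominated convergence, with majorant
$e^\epsilon$,
\[
2e^s\bar F_X(s)=\E\big[2e^s\bar F_Y(s-\epsilon)\big]\longrightarrow
\E[e^\epsilon]=e^{1/2}\qquad(s\to\infty).
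\]
The quantiles of a level $u>1/2$ satisfy $\bar F_X(s)=1-u=e^{-t}/2$. Hence
$s-t\to1/2$, and $l=1$. Since $R_u=\min\{1,e^{\epsilon-(s-t)}\}$, the identity
\eqref{eq:key} gives
\[
\lambda=\E\big[\min\{1,e^{\epsilon-1/2}\}\big]=2\,\Phi(-1/2)\approx0.617 .
\]
Yet $Y$ is rapidly varying, H0 and H3 hold, and H2 holds with
$t_0=\delta=A=1$. The ratio in H1 is $te^{-t(x-1)}$, which tends to $0$ for
$x>1$ and to $\infty$ for $x=1$, so the integral in \eqref{eq:main} would be
$0$. Thus neither the condition $l>\beta$ in corollary~\ref{c:rapid} nor the
finiteness of $f(1)$ in theorem~\ref{th} can be omitted.

\begin{thebibliography}{99}

\bibitem[Breiman(1965)]{B65}
Breiman, L., 1965, On some limit theorems similar to the arc-sin law,
\emph{Theory of Probability and its Applications} 10, 323--331.

\bibitem[Embrechts et al.(1997)]{EKM97}
Embrechts, P., C. Kl\"uppelberg and T. Mikosch, 1997, \emph{Modelling Extremal
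Events for Insurance and Finance} (Springer, Berlin).

\bibitem[Engelke et al.(2019)]{EOW19}
Engelke, S., T. Opitz and J. Wadsworth, 2019, Extremal dependence of random
scale constructions, \emph{Extremes} 22, 623--666; arXiv:1803.04221.

\bibitem[Krupskii et al.(2018)]{KHG18}
Krupskii, P., R. Huser and M.G. Genton, 2018, Factor copula models for
replicated spatial data, \emph{Journal of the American Statistical Association}
113, 467--479; arXiv:1511.03000.

\bibitem[Malevergne and Sornette(2002)]{MS02}
Malevergne, Y. and D. Sornette, 2002, Tail dependence of factor models,
arXiv:cond-mat/0202356.

\bibitem[Malevergne and Sornette(2004)]{MS04}
Malevergne, Y. and D. Sornette, 2004, How to account for extreme co-movements
between individual stocks and the market, \emph{Journal of Risk} 6(3), 71--116.

\bibitem[Oh and Patton(2017)]{OP17}
Oh, D.H. and A.J. Patton, 2017, Modeling dependence in high dimensions with
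factor copulas, \emph{Journal of Business \& Economic Statistics} 35, 139--154.

\bibitem[van Oordt and Zhou(2019)]{vOZ19}
van Oordt, M.R.C. and C. Zhou, 2019, Estimating systematic risk under extremely
adverse market conditions, \emph{Journal of Financial Econometrics} 17,
432--461.

\bibitem[von Mises(1936)]{vM36}
von Mises, R., 1936, La distribution de la plus grande de $n$ valeurs,
\emph{Revue Math\'ematique de l'Union Interbalkanique} 1, 141--160.

\end{thebibliography}

\end{document}
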